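\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Minimax Regret and the Number of Unsafe Episodes in Online Nonlinear Control with Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Minimax Regret and the Number of Unsafe Episodes}
\institute{}
\maketitle

\begin{abstract}
Control barrier functions (CBFs) keep a known system inside a safe set, but their guarantee degrades when the dynamics must be learned. For a nominal model in $\R^n$ with an unknown residual that is linear in $r$ features, Luo, Sun and Kapoor obtained regret $\tO(H\sqrt{Hr(r+n+H)T})$ over $T$ episodes of length $H$. Their result requires a calibrated initial model and allows a small safety violation in every episode. In this paper, we determine the optimal regret and the optimal number of unsafe episodes for this problem, up to logarithmic factors. With no calibrated model, our algorithm has, with high probability, 1) regret $\tO(H\sqrt{r(r+n)T})$ and 2) only $\tO(r+r^2/n)$ episodes that leave the safe set. We prove matching lower bounds for both quantities. In particular, the state dimension cannot be removed from the regret. Given a backup input that is connected to the optimal input through safe inputs, the same regret is attained with no unsafe episode, and neither half of this condition can be dropped.
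\keywords{Safe reinforcement learning \and Control barrier functions \and Minimax regret.}
\end{abstract}

\section{Introduction}

A robot that learns its dynamics online has to try inputs whose effects it cannot yet predict. When only performance matters, much is known about the cost of such trials. For dynamics in $\R^n$ that are linear in $r$ known features and driven by Gaussian noise, the LC$^3$ algorithm \cite{kakade} has regret $\tO(H\sqrt{Hr(r+n+H)T})$ over $T$ episodes of length $H$. Its authors left sharp lower bounds open. Likelihood-based methods \cite{wang} reduce the horizon dependence to linear for general model classes. Their bounds contain the product of an eluder dimension and the log-size of the class, and the latter alone is of order $nr$ here. Neither approach restricts the states visited during learning.

Control-theoretic certificates, such as Lyapunov functions and control barrier functions (CBFs) \cite{ames}, supply this restriction and have been combined with learned models \cite{berkenkamp,cheng}. The closest work to ours is that of Luo, Sun and Kapoor \cite{luo}, who add a stochastic CBF constraint to LC$^3$. They assume an initial model whose prediction error is $\mathcal{O}(\epsilon)$ everywhere. Their main theorem \cite[Theorem~2]{luo} gives
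\begin{equation}\label{eq:old}
\E[\Reg_T]\le\tO\big(H\sqrt{Hr(r+n+H)T}\big),\qquad h^s(x_h^t)\ge-\mathcal{O}(L\epsilon/\eta),
\end{equation}
the second with high probability. Here $\{h^s\ge0\}$ is the safe set, $L$ is the Lipschitz constant of $h^s$, and $\eta$ is the decay rate of the barrier. The safety guarantee does not improve as data accumulate, so it permits all $T$ episodes to be unsafe.

Stronger safety guarantees are available in neighbouring settings. Wendl et al.\ \cite{wendl} prove sublinear regret under a constraint on expected cumulative cost, given a safe prior policy. Prajapat et al.\ \cite{prajapat} reach near-optimal performance in finite time under bounded noise, within a connected set of safe policies. Hutchinson et al.\ \cite{hutchinson} obtain $\tO(\sqrt T)$ regret for chance-constrained linear systems. For linear MDPs with a known safe action, the bounds of \cite{amani,rokni} multiply $\sqrt T$ by an inverse safety margin; see \cite{shi} for related lower bounds. Capone et al.\ \cite{capone} avoid a backup controller by sampling sufficiently fast. Another line of work counts failures. Ho et al.\ \cite{ho} give finite mistake bounds in robust control, and Wabersich and Zeilinger \cite{wabersich} bound the expected number of unsafe episodes by a multiple of the Bayesian regret.

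These results do not determine how much regret, or how many unsafe episodes, the problem of \cite{luo} requires. We answer both questions up to logarithmic factors. Our \textbf{main contributions} are:
\begin{enumerate}
\item[1)] An algorithm that needs no calibrated model and has regret $\tO(H\sqrt{r(r+n)T})$ with high probability. This improves Eq.~\ref{eq:old} by a factor of at least $\sqrt H$, and we prove that it is optimal in all of $H,r,n,T$ (Theorems~\ref{thm:regret} and~\ref{thm:lbreg}).
\item[2)] A bound of $\tO(r+r^2/n)$ on the number of unsafe episodes of the same algorithm, with a matching lower bound. The number drops to zero given a backup input and a connectedness condition. Either one alone leaves the worst-case number unchanged (Theorems~\ref{thm:safe} and~\ref{thm:lbsafe}).
\item[3)] A threshold for the value of calibration. With noise level $\bar\sigma$, an initial error $\epsilon$ below about $\bar\sigma\sqrt n$ gives exact safety. Above that scale, the worst-case number of unsafe episodes is the same as with no initial model (Corollary~\ref{cor:cbf} and Section~\ref{sec:results}).
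\end{enumerate}
The analysis also covers arbitrary Borel safe sets and a larger benchmark class, for which the optimal number of unsafe episodes is $\widetilde\Theta(r(r+n))$.

\section{Preliminaries}

\subsection{Dynamical System and Control Task}

We study the system of \cite{luo}, with state $x\in\R^n$ and input $u\in\cU\subset\R^m$:
\begin{equation}\label{eq:sys}
x_{h+1}=\mu^\star(x_h,u_h)+\xi_h,\qquad \mu^\star(x,u)=\hat f(x,u)+W^\star\phi(x,u).
\end{equation}
The nominal model $\hat f$ and the features $\phi(x,u)\in\R^r$ are known, while $W^\star\in\R^{n\times r}$ is unknown. The noise is i.i.d.\ Gaussian with known covariance $\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2)\succ0$, and $\bar\sigma=\max_i\sigma_i$. We divide coordinate $i$ by $\sigma_i$, so that from now on $\xi_h\sim\mathcal N(0,I_n)$.

We assume $\|\phi\|\le1$, $\|W^\star\|_2\le R$ for a known $R\ge1$, and a known cost $c(x,u)\in[0,1]$. Up to scaling, these are the boundedness conditions behind Eq.~\ref{eq:old}. Every episode starts at $x_0$ and has $H$ steps. For a policy $\pi$ in a given class $\Pi$, write $J^\pi=\E\sum_{h=0}^{H-1}c(x_h,\pi(x_h))$. Prior knowledge, if any, is encoded by known nonempty sets $\cU(x)\subset\cU$ from which inputs are chosen; by default $\cU(x)=\cU$. All maps and selections are taken to be measurable.

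\subsection{Control Barrier Functions and One-step Risk}

Let $\cS\ni x_0$ be a known Borel safe set. Fix a per-episode failure probability $\delta_s\le1/8$ and put
\[
p=\delta_s/H,\qquad z=\tail^{-1}(p),\qquad \ell=\ln(Hn/\delta_s)\ge2,
\]
where $\tail$ is the standard normal tail function. In \cite{luo}, $\cS=\{h^s\ge0\}$ for a function $h^s$ that is $L$-Lipschitz in the original coordinates, hence $L\bar\sigma$-Lipschitz in ours. Their CBF constraint, with $\eta\in(0,1)$, is
\begin{equation}\label{eq:cbf}
h^s(\mu^\star(x,u))\ge(1-\eta)h^s(x)+L\bar\sigma\sqrt{2n\ell}.
\end{equation}

We work with the probability that this constraint is meant to control. Let $\rho(\mu)=\Pr(\mu+\xi\notin\cS)$, and call $\rho(\mu^\star(x,u))$ the \emph{risk} of $u$ at $x$. The next fact, familiar from randomized smoothing \cite{cohen}, needs no regularity of $\cS$.

\begin{lemma}[Gaussian Shift]\label{lem:shift}
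If $\rho(\mu)\le\tail(s)$, then $\rho(\mu')\le\tail(s-\|\mu-\mu'\|)$.
\end{lemma}
\begin{proof}
By the Neyman--Pearson lemma, among sets of $\mathcal N(\mu,I)$-measure at most $\tail(s)$, the half-space $\{y:\langle y-\mu,\mu'-\mu\rangle\ge s\|\mu'-\mu\|\}$ has the largest $\mathcal N(\mu',I)$-measure. That measure is $\tail(s-\|\mu-\mu'\|)$. \qed
\end{proof}

\begin{definition}[Admissible Input]
Fix $\gamma>0$. An input $u\in\cU(x)$ is admissible at $x\in\cS$ if its risk is at most $\tail(z+\gamma)$.
\end{definition}

\begin{proposition}[Two Sufficient Conditions]\label{prop:adm}
Let $x\in\cS$ and $u\in\cU(x)$.
\begin{enumerate}
\item[(i)] If $u$ satisfies Eq.~\ref{eq:cbf}, it is admissible with $\gamma=\sqrt{n/(8\ell)}$.
\item[(ii)] If $u$ has risk at most $p/2$, it is admissible with $\gamma=\ln2/(z+2)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $s=\sqrt{2\ell}-1/\sqrt{8\ell}$. Then $s\ge7/4$, $s^2\ge2\ell-1$, and $\sqrt n\,s=\sqrt{2n\ell}-\gamma$. A union bound over coordinates gives
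\begin{equation}\label{eq:noise}
\Pr\big(\|\xi\|>\sqrt{2n\ell}-\gamma\big)\le n\sqrt{2/\pi}\;e^{-s^2/2}/s\le ne^{-\ell}=p.
\end{equation}
The Gaussian isoperimetric inequality \cite{borell} states that $\Pr(\xi\notin A)\le\tail(z)$ implies $\Pr(\mathrm{dist}(\xi,A)>\gamma)\le\tail(z+\gamma)$. Hence $\Pr(\|\xi\|>\sqrt{2n\ell})\le\tail(z+\gamma)$. By Eq.~\ref{eq:cbf} and $h^s(x)\ge0$, leaving $\cS$ requires $\|\xi\|>\sqrt{2n\ell}$.

(ii) The normal hazard rate at $s\ge0$ is at most $s+1$. Since $\gamma\le1$, we get $\ln(\tail(z)/\tail(z+\gamma))\le\gamma(z+2)=\ln2$, so $\tail(z+\gamma)\ge p/2$. \qed
\end{proof}

\subsection{Learning Objective}

The benchmark $\pi^\star\in\Pi$ is any fixed policy with $\pi^\star(x)\in\cU(x)$ for all $x$ and $\pi^\star(x)$ admissible for all $x\in\cS$. Proposition~\ref{prop:adm}(i) covers the benchmark of \cite{luo}, which is the best policy satisfying Eq.~\ref{eq:cbf}. We want to minimize
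\[
\Reg_T=\sum_{t=0}^{T-1}\sum_{h=0}^{H-1}c(x_h^t,u_h^t)-TJ^{\pi^\star},
\]
together with the number of \emph{unsafe episodes}, those with $x_h^t\notin\cS$ for some $h\le H$.

Gaussian noise can push even the benchmark out of $\cS$, so our guarantees over $T$ episodes include a failure probability $T\delta_s$. The proof in \cite{luo} likewise spends $\delta_s$ per episode. One can take $\delta_s=\delta/T$ at logarithmic cost. The notation $\tO$ hides polylogarithmic factors in $T,H,r,n,R,1/\delta_s$ and a confidence parameter $1/\delta$.

The following assumption is optional. We use it only to rule out unsafe episodes altogether.

\medskip\noindent\textbf{Assumption 1 (Connected Backup).}
\emph{For each $x\in\cS$, the map $\phi(x,\cdot)$ is continuous, and the learner knows an input $u_b(x)$ such that $u_b(x)$ and $\pi^\star(x)$ lie in a common connected set of admissible inputs.}
\medskip

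The learner need not know the connected set. For example, suppose that $\cU(x)$ is convex, $\hat f$ and $\phi$ are affine in $u$, and $h^s$ is concave. Then Eq.~\ref{eq:cbf} defines a convex set of inputs. For the benchmark of \cite{luo}, any known solution of Eq.~\ref{eq:cbf} is then a valid backup, even one that satisfies it with equality.

\section{Algorithm and Analysis}

\subsection{Learned Safety Filter and Safety Guarantee}

Given $k$ transitions $(x_i,u_i,x_i')$ with features $\phi_i$, the ridge estimate is
\begin{equation}\label{eq:ridge}
V=R^{-2}I+\sum_{i=1}^k\phi_i\phi_i^\top,\qquad \widehat W=\sum_{i=1}^k\big(x_i'-\hat f(x_i,u_i)\big)\phi_i^\top V^{-1}.
\end{equation}
For $\delta\in(0,1)$, define
\[
\Lambda(k)=\ln(1+kR^2),\qquad \beta(k)=1+2\sqrt{r\Lambda(k)+4n+2\ln(1/\delta)}.
\]
We use a standard confidence bound, as in \cite{kakade}; see Appendix~\ref{app:conf}.

\begin{lemma}\label{lem:conf}
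Suppose that the decision to store a transition is made before its next state is observed. With probability at least $1-\delta$, at all times and for all $v\in\R^r$, we have $\|(\widehat W-W^\star)v\|\le\beta(k)\|v\|_{V^{-1}}$, where $k$ is the number of stored transitions.
\end{lemma}

The filter keeps its own small data set, initially empty. Let $k_t$ be its size at the start of episode $t$, and let $(\widehat W_t,V_t)$ be the corresponding estimate. Put
\[
w_t(x,u)=\beta(k_t)\,\|\phi(x,u)\|_{V_t^{-1}}.
\]
An input $u\in\cU(x)$ is a \emph{probe} if $w_t(x,u)\ge\gamma/2$. It is \emph{certified} if
\begin{equation}\label{eq:cert}
\rho\big(\hat f(x,u)+\widehat W_t\phi(x,u)\big)\le\tail\big(z+w_t(x,u)\big).
\end{equation}
An input can be both. From each episode, the filter stores only the transition of the first probe, if there is one.

There are two versions of the filter. At $x\in\cS$ they allow the inputs
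\[
\cA_t(x)=\begin{cases}
\{\text{certified inputs}\}\cup\{\text{probes}\}&\text{(open filter)},\\
\{\text{certified inputs}\}\cup\{u_b(x)\}&\text{(guarded filter, under Assumption 1)}.
\end{cases}
\]
At $x\notin\cS$, set $\cA_t(x)=\cU(x)$. The filter $F_t(x,u)$ returns $u$ if $u\in\cA_t(x)$. Otherwise it returns a member of $\cA_t(x)$, \emph{choosing a probe whenever $\cA_t(x)$ contains one}. If $\cA_t(x)$ is empty, it returns any member of $\cU(x)$.

Sampling uncertain points of a certified set is the expansion idea of safe Bayesian optimization \cite{sui}, used with connectedness in \cite{prajapat}. Counting uncertain samples goes back at least to \cite{strehl}. Here we apply both ideas at the current state and on the scale of $\tail^{-1}$. By Lemma~\ref{lem:shift}, an input can then be safe to apply while its effect is uncertain by $\gamma/2$ noise standard deviations, however small $p$ is. Such inputs are very informative, so few of them are needed.

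\begin{theorem}[Number of Unsafe Episodes]\label{thm:safe}
Let $K$ be the largest integer with $K\le r\Lambda(K)\big(1+4\beta(K)^2/\gamma^2\big)$. Then
\[
K=\mathcal{O}\big(A\ln^2(2AR)\big),\qquad A=r+\frac{r\,(r+n+\ln(1/\delta))}{\gamma^2}.
\]
For any learner whose inputs pass through the filter, at most $K$ episodes contain a probe. Moreover, with probability at least $1-\delta-T\delta_s$:
\begin{enumerate}
\item[(a)] with the open filter, at most $K$ of the $T$ episodes are unsafe;
\item[(b)] with the guarded filter, no episode is unsafe.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:safe}. For a given $\gamma$, the number $K$ depends on neither $T$ nor $H$.

\subsection{Optimistic Planning through the Filter}

The planner uses all past transitions. Let $(\overline W_t,\Sigma_t)$ be the estimate of Eq.~\ref{eq:ridge} built from them. For a trajectory, define
\begin{align*}
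C_t^\circ&=\one\{\text{no input of the trajectory is a probe}\}\sum_{h=0}^{H-1}c(x_h,u_h),\\
\Gamma_t&=\min\Big\{1,\ \beta(TH)^2\sum_{h=0}^{H-1}\|\phi(x_h,u_h)\|_{\Sigma_t^{-1}}^2\Big\}.
\end{align*}
An episode with a probe is thus treated as free, in the spirit of R-max \cite{rmax}. The term $\Gamma_t$ is an exploration bonus; bonuses for this model class appear in \cite{song}. Ours is truncated once per trajectory, which keeps the horizon dependence linear. Set
\[
D=2r\Lambda(TH)\beta(TH)^2+\ln(1/\delta),\qquad \omega=\tfrac13H\sqrt{T/D}.
\]
Write $\overline\E_t^{\pi}$ for expectation when the filtered policy $x\mapsto F_t(x,\pi(x))$ is run in the model $\overline W_t$, and $\E_t^\pi$ for the same expectation under $W^\star$.

\begin{algorithm}[t]
\caption{Optimistic Planning with a Probing Safety Filter}\label{alg}
\begin{algorithmic}[1]
\Require safe set $\cS$, cost $c$, class $\Pi$, parameters $T,H,R,\gamma,\delta,\delta_s$
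\For{$t=0,\dots,T-1$}
\State Build $F_t$ from the stored probes, and $(\overline W_t,\Sigma_t)$ from all past data
\State $\pi^t\gets\argmin_{\pi\in\Pi}\overline\E_t^{\pi}[C_t^\circ-\omega\Gamma_t]$\label{ln:plan}
\State From $x_0$, apply $u_h^t=F_t(x_h^t,\pi^t(x_h^t))$ for $h=0,\dots,H-1$
\State Store the transition of the first probe, if any
\EndFor
\end{algorithmic}
\end{algorithm}

As in \cite{kakade,luo}, our results are statistical. We assume oracles for the filter and for Line~\ref{ln:plan} of Algorithm~\ref{alg}. That line plans in a single known model, whereas the analysis in \cite{luo} minimizes jointly over models and policies. The executed policy is a filtered member of $\Pi$ and need not itself belong to $\Pi$.

\begin{theorem}[Regret Bound]\label{thm:regret}
Run Algorithm~\ref{alg} with the open filter, or with the guarded filter under Assumption~1. With probability at least $1-4\delta$,
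\[
\Reg_T\le9H\sqrt{DT}+H\min\{K,T\},\qquad\text{where } D=\tO\big(r(r+n)\big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:regret}. The safety requirement enters only through the additive term. Specializing to barrier functions gives our improvement of Eq.~\ref{eq:old}.

\begin{corollary}[Main Result for CBFs]\label{cor:cbf}
Let $\pi^\star$ satisfy Eq.~\ref{eq:cbf} at every state, and take $\gamma=\sqrt{n/(8\ell)}$. With probability at least $1-5\delta-T\delta_s$, Algorithm~\ref{alg} with the open filter has
\[
\Reg_T\le\tO\big(H\sqrt{r(r+n)T}\big)\quad\text{and at most}\quad\tO(r+r^2/n)\ \text{ unsafe episodes.}
\]
Under Assumption~1, the guarded filter has the same regret and no unsafe episode.

Suppose a matrix $W_0$ is known with $\|(W_0-W^\star)\phi(x,u)\|\le\epsilon$ for all $x,u$, in the original coordinates. Then the sets $\cU(x)$ can be chosen so that the open filter keeps these guarantees and also satisfies, with probability at least $1-T\delta_s$,
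\begin{equation}\label{eq:depth}
h^s(x_h^t)\ge-\frac L\eta\max\Big\{0,\ 2\epsilon-\bar\sigma\sqrt{n/(8\ell)}\Big\}\qquad\text{for all }t,h.
\end{equation}
\end{corollary}
The proof is in Appendix~\ref{app:cor}. Taking $\delta=1/(T+1)$ in Theorem~\ref{thm:regret} gives the same bound on expected regret. Thus, under the calibration hypothesis of \cite{luo}, both parts of Eq.~\ref{eq:old} are retained and strengthened. For the benchmark of Proposition~\ref{prop:adm}(ii), the regret has the same order and $K=\tO(r(r+n))$.

\section{Lower Bound Results}\label{sec:results}

We now show that these guarantees cannot be improved beyond logarithmic factors. In the systems below, $\hat f$ is control-affine with Lipschitz coefficients, as in \cite{luo}, and $\Pi$ contains all feedback laws. Learners may be randomized and may adapt within an episode. We write $c_0>0$ for an absolute constant.

\subsection*{Regret}

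\begin{theorem}[Regret Lower Bound]\label{thm:lbreg}
For all $n,r,T\ge1$ and $H\ge3$, there are $\cU,\hat f,\phi,c,x_0$, with $\cS=\R^n$, such that every learner has
\[
\E[\Reg_T]\ge c_0H\min\big\{T,\sqrt{r(r+n)T}\big\}
\]
for some $W^\star$ with $\|W^\star\|_2\le1$ and some benchmark $\pi^\star$.
\end{theorem}
The proof is in Appendix~\ref{app:lbreg}. These systems satisfy Eq.~\ref{eq:cbf} with $h^s\equiv1$ and $L=0$. The term $r\sqrt T$ comes from the linear bandit lower bound of \cite{rt}, embedded in a control problem. The term $\sqrt{rnT}$ comes from the nominal model, which lets the input select the direction in which the residual affects the cost. We make no claim about this term when $\hat f=0$.

\subsection*{Unsafe Episodes}

An input has \emph{clearance} $\zeta$ at $x$ if $\mu^\star(x,u)$ is at distance at least $\zeta$ from $\R^n\setminus\cS$.

\begin{theorem}[Lower Bound on Unsafe Episodes]\label{thm:lbsafe}
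Let $\max\{r,n\}\ge2$, $H\ge3$, $\zeta\ge1$, $N=r+r(r+n)/\zeta^2$ and $T\ge80N$. There are two families of systems with $\cS=\{\|x\|\ge M\}$, for some $M>2\zeta$, and with $\phi(x,\cdot)$ continuous. Members of a family differ only in $W^\star$, and $\|W^\star\|_2\le1500\zeta$. Each member has a policy $\pi^\star$ with zero cost and clearance $\zeta$ at every state. Furthermore:
\begin{enumerate}
\item[(a)] In the first family, the admissible inputs at each state form a connected set. Every learner has at least $c_0N$ unsafe episodes in expectation on some member.
\item[(b)] In the second family, a known input has clearance $\zeta$ at every state. Every learner with $\E[\Reg_T]\le T/50$ on all members has at least $c_0N$ unsafe episodes in expectation on some member.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lbsafe}. To apply it to CBFs, take isotropic noise with $\bar\sigma=1$, and set $\zeta=4\sqrt{2n\ell}$, $\eta=1/2$ and $h^s(x)=\psi(\|x\|-M)$. Here $\psi$ is odd, nondecreasing, continuously differentiable and $1$-Lipschitz, with $\psi(s)=s$ on $[0,\zeta]$ and $\psi=3\zeta/2$ on $[2\zeta,\infty)$. Clearance $\zeta$ implies Eq.~\ref{eq:cbf} with $L=1$, because the left side is at least $\zeta$ and the right side is at most $3\zeta/4+\zeta/4$.

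The lower bound is then $\Omega(r+r^2/(n\ell))$, which matches Corollary~\ref{cor:cbf}. It holds even for $\delta_s=\delta/T$, when the benchmark is safe in all $T$ episodes with probability at least $1-\delta$. Parts (a) and (b) show that neither connectedness nor a backup is enough on its own.

In these families, $W_0=0$ is calibrated with $\epsilon=1500\zeta$. Rescaling to general $\bar\sigma$, the lower bound persists for $\epsilon\ge6000\,\bar\sigma\sqrt{2n\ell}$, whereas Eq.~\ref{eq:depth} gives exact safety for $\epsilon\le\bar\sigma\sqrt{n/(32\ell)}$. This locates the calibration threshold within a factor $\mathcal{O}(\ell)$.

Finally, clearance $\zeta=\sqrt{2\ell}$ from a ball gives risk at most $\tail(\zeta)\le p/2$. Hence $\widetilde\Theta(r(r+n))$ is the optimal count for the benchmark of Proposition~\ref{prop:adm}(ii).

\section{Conclusion}

We have determined the regret and the number of unsafe episodes needed to learn the CBF-constrained control problem of \cite{luo}, up to logarithmic factors. One algorithm attains both optima without a calibrated model. A connected backup removes the unsafe episodes without changing the regret bound. Our guarantees rely on known Gaussian noise, an exact feature model and optimization oracles. Relaxing these requirements and testing approximate implementations are left to future work.

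\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:conf}}\label{app:conf}

We use \cite[Theorem~1]{abbasi}: for predictable $\phi_i$ and conditionally standard normal scalars $\varepsilon_i$, with probability at least $1-\delta'$, at all times
\[
\Big\|\sum_i\varepsilon_i\phi_i\Big\|_{V^{-1}}^2\le\ln\det(R^2V)+2\ln(1/\delta').
\]
Give unstored transitions the feature $0$, which preserves predictability. We have $\ln\det(R^2V)\le r\Lambda(k)$. Apply the bound with $\varepsilon_i=\langle e,\xi_i\rangle$ and $\delta'=5^{-n}\delta$, for each $e$ in a $1/2$-net of the unit sphere of size at most $5^n$. Passing from the net to the sphere costs a factor $2$, and $2\ln5\le4$. So $\|\sum_i\xi_i\phi_i^\top V^{-1/2}\|_2\le\beta(k)-1$. Finally,
\[
(\widehat W-W^\star)V^{1/2}=\sum_i\xi_i\phi_i^\top V^{-1/2}-R^{-2}W^\star V^{-1/2},
\]
and the last term has norm at most $1$. \qed

\section{Proof of Theorem~\ref{thm:safe}}\label{app:safe}

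Let $\cE$ be the event of Lemma~\ref{lem:conf} for the filter's data. On $\cE$, we have $\|(\widehat W_t-W^\star)\phi(x,u)\|\le w_t(x,u)$ for all $t,x,u$.

\begin{lemma}\label{lem:filter}
On $\cE$, the following hold for every $t$.
\begin{enumerate}
\item[(i)] Every certified input has risk at most $p$.
\item[(ii)] Every admissible input with $w_t\le\gamma/2$ is certified.
\item[(iii)] For either filter and every $x$, the set $\cA_t(x)$ contains $\pi^\star(x)$ or a probe. Hence $F_t(x,\pi^\star(x))$ equals $\pi^\star(x)$ or is a probe.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is Lemma~\ref{lem:shift} applied to Eq.~\ref{eq:cert}. For (ii), Lemma~\ref{lem:shift} bounds the left side of Eq.~\ref{eq:cert} by $\tail(z+\gamma-w_t)\le\tail(z+w_t)$.

Part (iii) is immediate for $x\notin\cS$. Let $x\in\cS$ and suppose that $\pi^\star(x)$ is not certified. By (ii), $w_t(x,\pi^\star(x))>\gamma/2$, so the open filter allows $\pi^\star(x)$. For the guarded filter, we are done if $u_b(x)$ is a probe. Otherwise the continuous function $w_t(x,\cdot)$ takes values on both sides of $\gamma/2$ on a connected set of admissible inputs. It therefore equals $\gamma/2$ at some admissible input. This input is a probe, and it is certified by (ii). \qed
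\end{proof}

\noindent\emph{Counting probes.} Suppose $k$ transitions have been stored, and let $V_{(i)}$ be the matrix of Eq.~\ref{eq:ridge} for the first $i$ of them. At most one is stored per episode and $\beta$ is increasing, so $\|\phi_i\|^2_{V_{(i-1)}^{-1}}\ge y:=\gamma^2/(4\beta(k)^2)$ for each $i\le k$. Therefore
\[
\frac{ky}{1+y}\le k\ln(1+y)\le\sum_{i=1}^k\ln\frac{\det V_{(i)}}{\det V_{(i-1)}}\le r\Lambda(k).
\]
This is the inequality defining $K$, so $k\le K$. For $k\ge1$, that inequality implies $k=\mathcal{O}(A\ln^2(1+kR^2))$. Hence $K$ is finite and $K=\mathcal{O}(A\ln^2(2AR))$.

\smallskip\noindent\emph{Safety.} Call a step \emph{unlucky} if it starts in $\cS$, uses an input of risk at most $p$, and ends outside $\cS$. Given the past, each step is unlucky with probability at most $p$. So with probability at least $1-\delta-THp=1-\delta-T\delta_s$, the event $\cE$ holds and no step is unlucky.

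On this event, consider the first exit from $\cS$ in an unsafe episode. Its input has risk above $p$ and belongs to $\cA_t(x)$, which is nonempty by Lemma~\ref{lem:filter}(iii). This input is not certified, by Lemma~\ref{lem:filter}(i). For the open filter it must be a probe, which proves (a). For the guarded filter it must be $u_b(x)$, which is impossible because $u_b(x)$ is admissible. This proves (b). \qed

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

We first compare the laws of whole trajectories.

\begin{lemma}\label{lem:sim}
Fix a policy, and let $P$ and $\overline P$ be its trajectory laws under $W^\star$ and $\overline W$. Suppose $\|(\overline W-W^\star)\phi(x,u)\|^2\le b(x,u)$ for all $x,u$. Let $\Gamma=\min\{1,\sum_{h<H}b(x_h,u_h)\}$, $B=\E_P\Gamma$ and $\overline B=\E_{\overline P}\Gamma$. Then
\[
\TV(P,\overline P)\le\tfrac32\sqrt{\overline B},\qquad \overline B\le3B.
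\]
\end{lemma}
\begin{proof}
Write $b_h=b(x_h,u_h)$. Let $P'$ be the law of the process that uses $\overline W$ at step $h$ if $\sum_{i\le h}b_i<1$, and uses $W^\star$ otherwise. The densities of $P'$ and $\overline P$ agree on $\{\Gamma<1\}$. Hence $\Gamma$ has the same law under both, and
\[
\TV(P',\overline P)\le\overline P(\Gamma=1)\le\overline B.
\]
On every trajectory, $\sum_hb_h\one\{\sum_{i\le h}b_i<1\}\le\Gamma$. The chain rule for relative entropy therefore gives
\[
\KL(P'\|P)\le\overline B/2,\qquad \KL(P\|P')\le B/2.
\]
By Pinsker's inequality and $\overline B\le1$, we get $\TV(P,\overline P)\le\frac12\sqrt{\overline B}+\overline B\le\frac32\sqrt{\overline B}$.

Let $q,q'$ be the densities of $P,P'$. Since $\|\sqrt q-\sqrt{q'}\|_{L^2}^2\le\KL(P\|P')$ and $\Gamma\le1$,
\[
\sqrt{\overline B}=\|\sqrt{\Gamma q'}\|_{L^2}\le\|\sqrt{\Gamma q}\|_{L^2}+\|\sqrt{q'}-\sqrt q\|_{L^2}\le(1+2^{-1/2})\sqrt B.
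\]
Squaring gives $\overline B\le3B$. \qed
\end{proof}

Work on the event that Lemma~\ref{lem:conf} holds for both data sets, which has probability at least $1-2\delta$. Lemma~\ref{lem:sim} applies to every filtered policy in episode $t$, with $b=\beta(TH)^2\|\phi\|^2_{\Sigma_t^{-1}}$. Since $C_t^\circ\in[0,H]$, every $\pi\in\Pi$ satisfies
\begin{equation}\label{eq:transfer}
\big|\E_t^\pi C_t^\circ-\overline\E_t^\pi C_t^\circ\big|\le\tfrac32H\sqrt{\overline\E_t^\pi\Gamma_t}\le\omega\,\overline\E_t^\pi\Gamma_t+\frac{9H^2}{16\omega}.
\end{equation}

\noindent\emph{Optimism.} Run $\pi^\star$ with and without the filter in the true system, using the same noise. If the filtered run has no probe, the two runs coincide by Lemma~\ref{lem:filter}(iii). If it has a probe, then $C_t^\circ=0$. Thus $\E_t^{\pi^\star}C_t^\circ\le J^{\pi^\star}$. By the choice of $\pi^t$ and Eq.~\ref{eq:transfer},
\[
\overline\E_t^{\pi^t}[C_t^\circ-\omega\Gamma_t]\le\overline\E_t^{\pi^\star}[C_t^\circ-\omega\Gamma_t]\le J^{\pi^\star}+\frac{9H^2}{16\omega}.
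\]
Put $B_t=\E_t^{\pi^t}\Gamma_t$. Applying Eq.~\ref{eq:transfer} to $\pi^t$, and then $\overline\E_t^{\pi^t}\Gamma_t\le3B_t$, gives
\begin{equation}\label{eq:episode}
\E_t^{\pi^t}C_t^\circ\le J^{\pi^\star}+\frac{9H^2}{8\omega}+6\omega B_t.
\end{equation}

\noindent\emph{Summing the bonuses.} From here on, $C_t^\circ$ and $\Gamma_t$ denote the values realized in episode $t$. Let $y_t=\sum_h\|\phi(x_h^t,u_h^t)\|^2_{\Sigma_t^{-1}}$. Since $\det(I+X)\ge1+\mathrm{tr}\,X$ for $X\succeq0$, we have $1+y_t\le\det\Sigma_{t+1}/\det\Sigma_t$. Also
\[
\Gamma_t\le\beta(TH)^2\min\{1,y_t\}\le2\beta(TH)^2\ln(1+y_t).
\]
Telescoping gives $\sum_t\Gamma_t\le2r\Lambda(TH)\beta(TH)^2$.

As $\Gamma_t\in[0,1]$, the conditional mean of $e^{-\Gamma_t}$ given the earlier episodes is at most $1-(1-e^{-1})B_t\le e^{-B_t/2}$. So $\exp\sum_t(B_t/2-\Gamma_t)$ has mean at most $1$. By Markov's inequality, with probability at least $1-\delta$,
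\[
\sum_tB_t\le2\sum_t\Gamma_t+2\ln(1/\delta)\le2D.
\]

\noindent\emph{Total regret.} By the Azuma--Hoeffding inequality, with probability at least $1-\delta$ we have $\sum_t(C_t^\circ-\E_t^{\pi^t}C_t^\circ)\le H\sqrt{T\ln(1/\delta)/2}$. The cost of episode $t$ differs from $C_t^\circ$ only if the episode contains a probe. Summing Eq.~\ref{eq:episode} and using Theorem~\ref{thm:safe},
\[
\Reg_T\le H\min\{K,T\}+\frac{9H^2T}{8\omega}+12\omega D+H\sqrt{DT/2}.
\]
The last three terms add up to $(27/8+4+2^{-1/2})H\sqrt{DT}\le9H\sqrt{DT}$. \qed

\section{Proof of Corollary~\ref{cor:cbf}}\label{app:cor}

By Proposition~\ref{prop:adm}(i), $\pi^\star$ is a valid benchmark. With $\gamma^2=n/(8\ell)$, Theorem~\ref{thm:safe} gives $K=\tO(r+r^2/n)$. Since $\min\{K,T\}\le\sqrt{KT}$, Theorems~\ref{thm:safe} and~\ref{thm:regret} give the claims for both filters.

Given $W_0$, let
\[
\cU(x)=\big\{u\in\cU:\ h^s(\hat f(x,u)+W_0\phi(x,u))\ge(1-\eta)h^s(x)+L\bar\sigma\sqrt{2n\ell}-L\epsilon\big\}.
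\]
Replacing $W^\star$ by $W_0$ changes the barrier value by at most $L\epsilon$. So $\pi^\star(x)\in\cU(x)$, and the preceding guarantees still apply. For the same reason, every input in $\cU(x)$ satisfies Eq.~\ref{eq:cbf} up to an error $2L\epsilon$.

By Eq.~\ref{eq:noise}, with probability at least $1-T\delta_s$ all $TH$ noise vectors have norm at most $\sqrt{2n\ell}-\gamma$. On this event,
\[
h^s(x_{h+1}^t)\ge(1-\eta)h^s(x_h^t)-L(2\epsilon-\bar\sigma\gamma).
\]
Iterating from $h^s(x_0)\ge0$ gives Eq.~\ref{eq:depth}. \qed

\section{Construction for Theorems~\ref{thm:lbreg} and~\ref{thm:lbsafe}}\label{app:construct}

\noindent\emph{The systems.} Let $d=\max\{r,n\}$ and let $\cU$ be the unit sphere of $\R^d$. The unknown matrix is formed from vectors $\theta_1,\dots,\theta_Q\in\R^d$. Each state has a \emph{context} $j(x)\in\{1,\dots,Q\}$, defined below. There are two cases:
\[
\begin{array}{lllll}
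r\ge n:\quad&Q=1,\quad&a(u)=e_1,\quad&v(x,u)=u,&W^\star=e_1\theta_1^\top;\\[2pt]
r<n:&Q=r,&a(u)=u,&v(x,u)=e_{j(x)},\quad&W^\star=[\theta_1,\dots,\theta_r].
\end{array}
\]
In both, $\|a\|=\|v\|=1$ and $\langle a,W^\star v\rangle=\langle\theta_{j(x)},u\rangle$. The benchmark is $\pi^\star(x)=\theta_{j(x)}/\|\theta_{j(x)}\|$, for which $W^\star v=\|\theta_{j(x)}\|\,a$.

Fix $\kappa\ge0$, a large $M$, and $g_0\in\{0,2M\}$. Define $g:[0,\infty)\to\R$ by
\[
g(s)=\begin{cases}
g_0,&s\le M-1/M,\\
2M,&M\le s\le3M,\\
M-\kappa,&3.5M\le s\le4.5M,\\
4M,&s\ge5M,
\end{cases}
\]
and by linear interpolation in between. Set
\[
x_0=6Me_1,\qquad \hat f(x,u)=g(\|x\|)\,a(u),\qquad \phi(x,u)=\one\{3M\le\|x\|\le5M\}\,v(x,u).
\]
Split $[0,\infty)$ into $Q$ intervals of equal probability under the law of $\|4Me_1+\xi\|$. Let $j(x)$ be the index of the interval containing $\|x\|$. The context of an episode is $j(x_1)$. By rotation invariance, it is uniform given the past and $u_0$.

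For Theorem~\ref{thm:lbsafe}(b) only, we add an isolated input $u_b$ with $\hat f(x,u_b)=2Me_1$ and $\phi(x,u_b)=0$. Placing $u_b$ in $\R^{d+1}$, off the hyperplane that contains the sphere, keeps $\hat f$ control-affine. An episode with $u_0=u_b$ is assigned an independent uniform context.

\smallskip\noindent\emph{The prior.} Draw the $\theta_j$ independently from $\mathcal N(0,\Delta^2I_d/d)$. For $\alpha\in(0,1)$ and $s>0$,
\begin{equation}\label{eq:prior}
\Pr(\|\theta_j\|<\alpha\Delta)\le(\sqrt e\,\alpha)^d,\qquad \Pr\big(\|W^\star\|_2>(2+s)\Delta\big)\le e^{-ds^2/2}.
\end{equation}
The first inequality is the chi-square Chernoff bound. The second follows from $Q\le d$ and the bound $\Pr(\|G\|_2>\sqrt d+\sqrt Q+t)\le e^{-t^2/2}$ for a standard Gaussian $d\times Q$ matrix $G$ \cite{ds}.

\smallskip\noindent\emph{Reduction to one trial per episode.} Let $\cG$ be the event that $\|W^\star\|_2$ and the norms of all $TH$ noise vectors are at most $M^{1/4}$. Below, $o(1)$ refers to $M\to\infty$ with $n,r,T,H,\kappa,\Delta$ fixed, and is uniform over learners. In particular, $\Pr(\cG)=1-o(1)$.

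On $\cG$, for large $M$, an episode with $u_0,u_1\ne u_b$ has $\|x_1\|\in[3.5M,4.5M]$. Its next transition is
\begin{equation}\label{eq:trial}
x_2=(M-\kappa)\,a(u_1)+y,\qquad y=W^\star v(x_1,u_1)+\xi_1.
\end{equation}
Call this transition a \emph{trial}. After a trial, or after $u_b$ is used, the state has norm below $3M$ for the rest of the episode. So $\phi=0$ at every step other than a trial.

Define an auxiliary process that uses Eq.~\ref{eq:trial} at step $1$ whenever $u_0,u_1\ne u_b$, and uses $x_{h+1}=\hat f(x_h,u_h)+\xi_h$ otherwise. It coincides with the real process on $\cG$. We may therefore compute probabilities in the auxiliary process, with error $o(1)$.

The \emph{score} of a trial in context $j$ is
\[
Y=\langle a(u_1),y\rangle=\langle\theta_j,u_1\rangle+\langle a(u_1),\xi_1\rangle.
\]
We have $\|x_2\|^2=(M-\kappa)^2+2(M-\kappa)Y+\|y\|^2$. On $\cG$, for $M\ge2\kappa$, this yields
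\begin{equation}\label{eq:radius}
M-\kappa+Y\le\|x_2\|\le M-\kappa+Y+4M^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:post}
Let $\nu=(r/Q)\max\{1,d/\Delta^2\}$. At any stopping time of the auxiliary process, let $\hat\theta_j$ be the posterior mean of $\theta_j$, and let $k_j$ be the number of completed trials in context $j$. Then
\[
\E\|\hat\theta_j\|^2\le\Delta^2\,\E[k_j]/\nu.
\]
Given the history just before a trial in context $j$, its score is Gaussian with mean at most $\|\hat\theta_j\|$ and variance at least $1$.
\end{lemma}
\begin{proof}
Only trials contribute to the likelihood, so the posterior is Gaussian. This gives the last claim. By the law of total variance,
\[
\E\|\hat\theta_j\|^2=\E\big[\Delta^2-\mathrm{tr}\,\mathrm{Cov}(\theta_j\mid\text{history})\big].
\]
The posterior covariance is $(\Delta^2/d)(I+X)^{-1}$, where $X=(\Delta^2/d)\sum u_1u_1^\top$, summed over the trials, if $r\ge n$, and $X=(\Delta^2/d)k_jI$ if $r<n$. Let $s_1,\dots,s_d$ be the eigenvalues of $X$. The expression in brackets equals $(\Delta^2/d)\sum_is_i/(1+s_i)$.

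If $r\ge n$, at most $k_j$ eigenvalues are nonzero and they sum to $k_j\Delta^2/d$. The expression is then at most $(\Delta^2/d)\,k_j\min\{1,\Delta^2/d\}$. If $r<n$, all eigenvalues equal $k_j\Delta^2/d$, and it is at most $\Delta^2k_j\min\{1,\Delta^2/d\}$. Both bounds equal $\Delta^2k_j/\nu$. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:lbreg}}\label{app:lbreg}

In Appendix~\ref{app:construct}, take
\[
\kappa=0,\qquad g_0=0,\qquad c(x,u)=\one\{\|x\|<M\},\qquad \Delta=\tfrac1{20}\min\big\{1,\sqrt{rd/T}\big\}.
\]
Every episode contains one trial. On $\cG$, if $Y\ge0$, then $\|x_2\|\ge M$ by Eq.~\ref{eq:radius}. All later states have norm close to $2M$, and the episode costs $0$. If $Y\le-5M^{-1/2}$, then $\|x_2\|\le M-1/M$. All later states have norm at most $M^{1/4}$, and the episode costs $H-2$. The remaining values of $Y$ have probability $o(1)$. So the expected cost of an episode is $(H-2)\Pr(Y<0)+o(1)$, both for the learner and for $\pi^\star$.

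For $\pi^\star$, Eq.~\ref{eq:prior} with $\alpha=1/4$ gives
\[
\Pr(Y<0)=\E\,\tail(\|\theta_1\|)\le\tfrac12-\big(1-\tfrac{\sqrt e}4\big)\big(\tfrac12-\tail(\Delta/4)\big)\le\tfrac12-\tfrac\Delta{20}.
\]
For the learner, the context $j$ of an episode is uniform and independent of the earlier episodes, and $\sum_jk_j\le T$. By Lemma~\ref{lem:post}, at the trial of this episode,
\[
\E\|\hat\theta_j\|^2\le\frac{\Delta^2T}{Q\nu}=\frac{\Delta^4T}{rd}\le\frac{\Delta^2}{400}.
\]
Hence $\Pr(Y<0)\ge\E\,\tail(\|\hat\theta_j\|)\ge\frac12-\E\|\hat\theta_j\|/\sqrt{2\pi}\ge\frac12-\frac\Delta{50}$.

The regret averaged over the prior is thus at least
\[
0.03\,(H-2)T\Delta-o(1)\ge HT\Delta/100-o(1).
\]
By Eq.~\ref{eq:prior} and $\Delta\le1/20$, we have $\Pr(\|W^\star\|_2>1)\le e^{-0.4/\Delta^2}\le\Delta/1000$. These matrices contribute at most $HT\Delta/1000$ to the average. For large $M$, some $W^\star$ with $\|W^\star\|_2\le1$ therefore has expected regret at least $HT\Delta/200$. Since $d\ge(r+n)/2$, the theorem follows. \qed

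\section{Proof of Theorem~\ref{thm:lbsafe}}\label{app:lbsafe}

In Appendix~\ref{app:construct}, take
\[
\kappa=2\zeta,\qquad g_0=2M,\qquad \Delta=300\zeta,\qquad \cS=\{\|x\|\ge M\},\qquad c(x,u)=\one\{u=u_b\}.
\]
The first family omits $u_b$ and the second includes it. Their members are the \emph{valid} matrices, meaning those with $\min_j\|\theta_j\|\ge3\zeta$ and $\|W^\star\|_2\le5\Delta$. By Eq.~\ref{eq:prior} and $d\ge2$, the prior probability of an invalid matrix is at most $d(\sqrt e/100)^d+e^{-9d/2}\le1/100$.

\smallskip\noindent\emph{Properties of the families.} Let $W^\star$ be valid and $M$ large. If $\|x\|\notin[3M,5M]$, then $\|\mu^\star(x,u)\|\ge2M$ for every input. Otherwise
\[
\|\mu^\star(x,\pi^\star(x))\|=g(\|x\|)+\|\theta_{j(x)}\|\ge M-2\zeta+3\zeta.
\]
So $\pi^\star$ has clearance $\zeta$ everywhere and zero cost. The input $u_b$ also has clearance $\zeta$.

The risk is a decreasing function of $\|\mu^\star(x,u)\|$. For $u$ on the sphere, this norm is a nondecreasing function of $\langle\theta_{j(x)},u\rangle$. In the first family, each nonempty set of admissible inputs is therefore a spherical cap or the whole sphere. It is connected because $d\ge2$.

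\smallskip\noindent\emph{Early trials are poorly informed.} Let $k_0=1+\lfloor10^{-6}\nu\rfloor$. Then
\begin{equation}\label{eq:k0}
10^{-6}\,r\max\{1,d/\Delta^2\}\le Qk_0\le2N,
\end{equation}
and the left side is at least an absolute constant times $N$. For $j\le Q$ and $k\le k_0$, stop just before the $k$-th trial in context $j$, or at the end of the run if there is no such trial. At this time $k_j\le10^{-6}\nu$. Lemma~\ref{lem:post} and Markov's inequality give
\[
\Pr(\|\hat\theta_j\|>\zeta)\le300^2\cdot10^{-6}=0.09.
\]

\noindent\emph{Early trials cannot be avoided.} Let $T_j$ be the number of episodes with context $j$, and let $Z_j$ be the number of these that contain no trial. In the first family, $Z_j=0$. In the second, each episode without a trial costs at least $1$, while $\pi^\star$ costs nothing. The regret hypothesis and the bound on invalid matrices then give
\[
\E\sum_jZ_j\le T/50+T/100+o(1).
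\]
By Eq.~\ref{eq:k0}, $T\ge40Qk_0$. Since $T_j$ is binomial with mean $T/Q$, Chebyshev's inequality gives $\Pr(T_j<T/(2Q))\le4Q/T\le0.1$. If $T_j\ge T/(2Q)$ and context $j$ has fewer than $k_0$ trials, then $Z_j\ge T/(4Q)$. By Markov's inequality,
\[
\frac1Q\sum_{j=1}^Q\Pr(\text{context $j$ has fewer than $k_0$ trials})\le0.1+\frac4T\,\E\sum_jZ_j\le0.22+o(1).
\]

\noindent\emph{Counting failures.} Average over the $Qk_0$ pairs $(j,k)$. With probability at least $0.69-o(1)$, the $k$-th trial in context $j$ occurs and begins with $\|\hat\theta_j\|\le\zeta$. Given such a history, $Y\le\zeta$ with probability at least $1/2$, by Lemma~\ref{lem:post}. On $\cG$, Eq.~\ref{eq:radius} then gives $\|x_2\|\le M-\zeta+4M^{-1/2}<M$, so the episode is unsafe.

After discarding invalid matrices, the averaged probability of this outcome is at least $0.345-0.01-o(1)$, which exceeds $1/4$ for large $M$. Distinct trials belong to distinct episodes. Hence, for some valid $W^\star$, the expected number of unsafe episodes is at least $Qk_0/4$. By Eq.~\ref{eq:k0}, this is at least $c_0N$. \qed

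\end{document}
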